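# Optimal Tours from Randomized Policies in the Markov Decision Embedding of the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We strengthen the main theorem of Filar and Krass [5], who embedded the Traveling Salesman Problem (TSP) on $N$ cities in an $\epsilon$-perturbed Markov Decision Process and obtained a linear program, (LP2). By their Theorem 4.1, if $\epsilon$ is small enough and an optimal solution of (LP2) induces a *deterministic* policy, then that policy is an optimal tour. We find the exact threshold on $\epsilon$ for integer costs, and we require only that a tour lie in the *support* of the solution. We then measure how much weaker this requirement is.

The embedding was developed further in [6], and in a discounted form by Feinberg [4] and in [2], [3] and [8]. Our results compare with this work as follows.

- For integer costs, the estimate in the proof in [5] needs $\epsilon$ of order $1/(N^2\max|c_{ia}|)$. We show that $\epsilon R<1$ suffices, where $R$ is the range of the costs of leaving the home city. This condition does not involve $N$, and it is sharp for every $N\ge3$. After one row of costs is rescaled, every $\epsilon\in(0,1)$ works, for all real costs (Theorem 4.1).

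- Let $\epsilon\le 1/(4N^2)$. On the complete graph, the determinism hypothesis of [5] holds at a proportion at most $N^{3-N}$ of the extreme points of (LP2). Ours holds at a proportion at least $N^{-7}$. The latter bound remains true in expectation on a random digraph with a planted tour, for every arc probability $p>0$ (Theorem 4.2).

- Eshragh, Filar, Kalinowski and Mohammadian [3] showed that, in expected numbers, Hamiltonian bases are exponentially rare in Feinberg's polytope. They conjectured that adding the "wedge constraints" of [2] makes the expected proportion of "quasi-Hamiltonian" bases at least an inverse polynomial. Kalinowski and Mohammadian [8] gave structural results and computational support. We prove this bound on the expected proportion when $p\ge1/\ln N$, and we obtain the exact order $1/N$ for the complete graph (Theorem 4.3). For sparser graphs we prove such a bound only for the polytope of [5].

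Two devices in Section 3 are adapted from the study of the wedge polytope in [8]: the cycle cover formed by the large variables, and the use of networks with gains. The proof of Theorem 4.1(i) is the classical exchange argument for transportation problems.

## 2. Definitions and Preliminaries

Let $E=\{1,\dots,N\}$ with $N\ge3$, and let $1$ be the home city. Let $D$ be a loopless digraph on $E$, complete unless stated otherwise, with arc costs $c_{ia}$. A *cycle cover* is a permutation $\pi$ of $E$ with $(i,\pi(i))\in D$ for all $i$. Its cost is $c(\pi)=\sum_i c_{i\pi(i)}$, and it is a *tour* if it has one cycle. We identify covers with their arc sets. Put
$$R=\max_a c_{1a}-\min_a c_{1a}.$$

For $\epsilon\in(0,1)$ write
$$\beta=1-\epsilon,\qquad n=N-2,\qquad d=1+\sum_{k=0}^{n}\beta^k,\qquad \kappa=\beta^n/d .$$
In the process of [5], action $a$ in state $1$ leads to state $a$. In any other state it leads to $a$ with probability $\beta$, and to $1$ otherwise.

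Let $x_{ia}$, $(i,a)\in D$, denote the long-run state-action frequencies, and let $x_i=\sum_a x_{ia}$ be the *state frequencies*. The polytope $G(\epsilon)$ of [5] is defined by
$$
\begin{aligned}
&(C1)\quad x_j=x_{1j}+\beta\sum_{i>1}x_{ij}\quad (j>1),\\
&(C2)\quad \sum_j x_j=1, \qquad\qquad (C3)\quad \mathbf x\ge0,\\
&(C4)\quad x_j\ge\kappa\quad (j\in E),\qquad (C5)\quad \sum_i x_{ij}\ge\kappa\quad (j\in E).
\end{aligned}
$$
We have omitted the balance equation of state $1$, which follows from the others. Each tour $f$ gives a point $\mathbf x(f)\in G(\epsilon)$ whose entries along $f$, starting from home, are $1/d,\,1/d,\,\beta/d,\dots,\beta^n/d$. These are the only points of $G(\epsilon)$ at which the policy $x_{ia}/x_i$ is deterministic [5, Section 3].

The program (LP2) minimizes $\sum c_{ia}x_{ia}$ over $G(\epsilon)$. We write (LP2′) for the same program with each $c_{1a}$ replaced by $c_{1a}/\beta$. The *wedge polytope* is
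$$W(\epsilon)=\{\mathbf x\in G(\epsilon): x_j\le 1/d \text{ for all } j\in E\}.$$
As in [2] and [8], an extreme point, or a feasible basis defining it, is *quasi-Hamiltonian* if following the most probable actions traces out a tour.

The random digraph $\bar D_{N,p}$ of [3] contains each arc independently with probability $p$, together with all arcs of an independent, uniformly chosen tour.

An *arborescence* rooted at $o$ is a spanning tree directed away from $o$. We use three classical facts (see [9]).

**(T1)** Let $w_{ji}$ be the total weight of the arcs from $i$ to $j$, and let $L=\mathrm{diag}(\sum_i w_{ji})-(w_{ji})$. The total weight of the arborescences rooted at $o$ is the principal minor of $L$ that omits $o$. If $L$ also has zero column sums, this minor is $1/N$ times the product of the eigenvalues of $L$ on the vectors with sum zero.

**(T2)** The undirected complete graph $K_N$ has $kN^{N-k-1}$ spanning forests whose $k$ components each contain one of $k$ prescribed nodes.

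**(T3)** Any $s$ edges of $K_N$ lie in at most $2^sN^{N-2-s}$ spanning trees.

## 3. The Extreme Points of the $\epsilon$-Perturbed Embedding

We begin with a change of variables. Set $g_1=1/(1+\epsilon)$ and $g_j=\beta$ for $j>1$, and let
$$u=\beta^{-n}-1,\qquad \sigma=u-n\epsilon=\epsilon\sum_{k=1}^n(\beta^{-k}-1).\tag{3.1}$$

**Lemma 3.1** *Put $z_{1a}=x_{1a}/\kappa$, and $z_{ia}=\beta x_{ia}/\kappa$ for $i>1$. This identifies $G(\epsilon)$ with the set of nonnegative solutions $(\mathbf z,\mathbf y)$ of*
$$
\begin{aligned}
\sum_a z_{1a}&=1+u+g_1y_1, &\qquad \sum_i z_{i1}&=\beta+y_1,\\
\sum_a z_{ja}&=\beta+g_jy_j, &\qquad \sum_i z_{ij}&=1+y_j\qquad(j>1).
\end{aligned}\tag{3.2}
$$
*Under (C1)–(C3), the constraints (C4)–(C5) are equivalent to $x_1\ge1/d$ together with $x_j\ge\kappa$ for $j>1$. The polytope $W(\epsilon)$ is obtained by requiring $y_1=0$ and $y_j\le u$ for $j>1$.*

**Proof:** Define $\mathbf y$ by the column equations, on the right of (3.2). Then (C1) reads $x_j=\kappa(1+y_j)$, which is the equation of row $j>1$. Assume these equations. Equating the sum of all rows of $\mathbf z$ with the sum of all columns gives
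$$(1+\epsilon)\,x_1/\kappa=\beta+y_1+(\epsilon/\kappa)\sum_j x_j .$$
Since $\epsilon/\kappa=(1+\epsilon)(1+u)-\beta$, constraint (C2) is equivalent to the equation of row $1$, that is, to $x_1=1/d+\kappa g_1y_1$.

Now (C5) for $j=1$ says $y_1\ge0$, and (C4) for $j>1$ says $y_j\ge0$. The rest of (C4)–(C5) follows, because $1/d\ge\kappa$ and $\sum_i x_{ij}\ge x_j$ for $j>1$. The description of $W(\epsilon)$ follows from $\kappa(1+u)=1/d$. □

Subtracting the row equations from the column equations shows that every solution of (3.2) satisfies
$$\sum_j(1-g_j)y_j=\sigma .\tag{3.3}$$

**Remark 3.1** In the variables $\beta^n\mathbf z$, the polytope $W(\epsilon)$ is exactly the polytope $\mathcal{WH}_\beta$ of [3] and [8]. As in [8], a basis of $W(\epsilon)$ consists of $2N$ independent columns of (3.2), with $y_1$ deleted, and a value $0$ or $u$ for each nonbasic $y_j$.

Let $Z$ be either $G(\epsilon)$ or $W(\epsilon)$. For a cycle cover $\pi$, let $Z^\pi$ be the polyhedron obtained from the description in Lemma 3.1 by dropping the constraints $z_{i\pi(i)}\ge0$.

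**Lemma 3.2** *Let $\epsilon\le1/(4N^2)$. The set of extreme points of $Z$ is the disjoint union, over the cycle covers $\pi$, of the sets of extreme points of $Z^\pi$. At an extreme point of $Z^\pi$, the only cover in the support is $\pi$, and $\pi(i)$ is the unique most probable action in state $i$.*

**Proof:** We have $n\epsilon\le1/32$, so $\beta^{-k}-1\le\frac{32}{31}k\epsilon$ for $k\le n$. By (3.1) and (3.3), $u\le1/31$ and $\sum y_j\le(1+\epsilon)\sigma/\epsilon<1/7$. Hence, on $Z$ and on each $Z^\pi$, the absolute deviations from $1$ of the $2N$ row and column sums of $\mathbf z$ total at most
$$u+N\epsilon+2\sum_j y_j<\tfrac1{31}+\tfrac1{12}+\tfrac27<\tfrac12 .\tag{3.4}$$

Take an extreme point of $Z$ or of $Z^\pi$. Let $F$ be the bipartite graph on rows and columns formed by the nonzero entries of $\mathbf z$, together with the entries of $\pi$ in the second case. Then $F$ is a forest, since on a cycle we could alternately add and subtract a small number of either sign.

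By (3.4), each component of $F$ has equally many rows and columns. So there is a unique matrix $\bar{\mathbf z}$ supported on $F$ with all row and column sums equal to $1$.

Delete an edge $(i,a)$ from $F$ and consider the component containing row $i$. The entry $z_{ia}$ is the total of the row sums of this component minus the total of its column sums. Likewise, $\bar z_{ia}$ is its number of rows minus its number of columns. Thus $\bar{\mathbf z}$ is integral and $|z_{ia}-\bar z_{ia}|<1/2$.

For an extreme point of $Z$ this forces $\bar{\mathbf z}\ge0$, so $\bar{\mathbf z}$ is the matrix of a cover $\pi$. The constraints $z_{i\pi(i)}\ge0$ are slack, and the point is therefore extreme in $Z^\pi$.

For an extreme point of $Z^\pi$, uniqueness shows that $\bar{\mathbf z}$ is the matrix of $\pi$. The point then lies in $Z\subseteq Z^\pi$, and is extreme there. The other assertions follow from the uniqueness of $\bar{\mathbf z}$ and from $|z_{ia}-\bar z_{ia}|<1/2$. □

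For the rest of this section we assume $\epsilon\le1/(4N^2)$. An extreme point is then quasi-Hamiltonian exactly when its support contains a tour.

Fix $\pi$, and eliminate the variables $z_{i\pi(i)}$ by subtracting the equation of row $i$ from that of column $\pi(i)$. The result is a flow problem on a network $\mathcal N_\pi$ with node set $E$ and two kinds of arcs:

- each $z_{ia}$ with $a\ne\pi(i)$ is the flow on a *thin arc* from node $\pi(i)$ to node $a$;
- each $y_j$ is the flow on a *lossy arc* from node $j$ to node $\pi(j)$, which delivers only $g_jy_j$.

Write $o=\pi(1)$, and call the $n$ nodes other than $o$ and $1$ the *demand nodes*. The equations become
$$\text{flow delivered to }j\;-\;\text{flow leaving }j=\begin{cases}-u,& j=o,\\ 0,& j=1,\\ \epsilon,&\text{otherwise.}\end{cases}\tag{3.5}$$
Their sum says that the total *loss*, the left side of (3.3), equals $\sigma$. Node $j$ has the same in-degree, $\deg(j)$, in $\mathcal N_\pi$ as in $D$. Let $t(\pi)$ be the number of arborescences of $\mathcal N_\pi$ rooted at $o$.

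**Proposition 3.1** *For every digraph $D$ and every cycle cover $\pi$, the number of extreme points of $G(\epsilon)^\pi$ lies between $t(\pi)/N$ and $2N^2t(\pi)$.*

**Proof:** An extreme point is determined by its support in $\mathcal N_\pi$, whose columns in (3.5) are independent. Let $S$ be the set of nodes that cannot be reached from $o$ in this support. No flow enters $S$, and no arc increases flow. Summing (3.5) over $S$ therefore shows that $S\subseteq\{1\}$.

If $S=\emptyset$, the support consists of an arborescence and at most one more arc. If $S=\{1\}$, node $1$ has no inflow and hence no outflow, so the support has at most $N-1$ arcs. It then consists of an arborescence with the leaf $1$ removed, and at most one more arc. As $\mathcal N_\pi$ has fewer than $N^2$ arcs, the upper bound follows.

Conversely, let $\tau$ be an arborescence. It does not contain the arc $y_1$, which enters $o$. Send flow from $o$ along $\tau$ so that each demand node retains $\epsilon$. This satisfies (3.5) except possibly at $o$. The loss is $\epsilon\sum_j(\beta^{-m_j}-1)$, where $j$ runs over the demand nodes and $m_j$ counts the lossy arcs on the path to $j$.

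The tail of each such lossy arc is either $o$ or a demand node that is a proper ancestor of $j$. If we list the demand nodes with ancestors first, the $k$-th one thus has $m_j\le k$. By (3.1) the loss is at most $\sigma$.

Now send additional flow from $o$ along $\tau$ to node $1$, and back to $o$ on $y_1$, until the loss equals $\sigma$. All of (3.5) then holds. The columns of $\tau\cup\{y_1\}$ are independent: a combination that vanishes at all nodes other than $o$ is a multiple of this additional flow, whose loss is nonzero. So we have an extreme point.

The support of this point determines all of $\tau$ except possibly the arc entering node $1$. Fewer than $N$ arborescences therefore give the same point. □

We turn to the wedge polytope. Put $B=\binom{N-1}{\lfloor (N-1)/2\rfloor}$.

**Proposition 3.2** *Let $D$ be complete, let $N\ge5$, and consider the feasible bases of $W(\epsilon)$ whose cover is a given $\pi$.*

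*(i) At most $8BN^{N-1}16^k/k!$ of them have exactly $k$ basic $y$-variables.*

*(ii) There is a family $\mathcal F_\pi$ of them, each with one basic $y$-variable, such that $|\mathcal F_\pi|\ge\delta_0BN^{N-1}$. Here $\delta_0>0$ is an absolute constant.*

**Proof:** (i) The variables $z_{i\pi(i)}$ are positive, hence basic. The other basic variables form $N$ independent columns of (3.5), namely a set $Y$ of $k$ lossy arcs and $N-k$ thin arcs. Let $U$ be the set of nonbasic lossy arcs with flow $u$.

There are at most $N^k/k!$ choices of $Y$. By (3.3) we have $|U|u\le\sigma/\epsilon\le(|U|+k)u$, which leaves at most $(k+1)B$ choices of $U$.

By independence, the thin basic arcs form an undirected forest with $k$ components. Each component contains an endpoint of an arc of $Y$, since otherwise its rows of the basis matrix would sum to zero. By (T2) there are at most $\binom{2k}{k}kN^{N-k-1}$ such forests.

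Reversing a thin arc only changes the sign of its column. Hence $Y$, $U$ and the undirected forest determine the direction of each thin arc with nonzero flow. We claim that at most three thin basic arcs have zero flow.

To see this, let $S$ be a component of the graph formed by $Y$ and the thin arcs with positive flow, and suppose that $S$ has $m$ demand nodes. Only arcs of $U$ carry flow across the boundary of $S$. Summing (3.5) over $S$ shows that $m\epsilon+\theta$ is an integer multiple of $u$, where $\theta\in[0,\sigma]$ is the loss on the arcs with head in $S$. But
$$0\le m\epsilon+\theta\le n\epsilon+\sigma=u,$$
so $m=0$ or $m=n$. The graph therefore has at most three components, and so at least $N-3$ arcs. This proves the claim.

The number of bases is thus at most
$$\frac{N^k}{k!}\cdot(k+1)B\cdot4^kkN^{N-k-1}\cdot2^3 ,$$
and $k(k+1)\le4^k$ gives (i).

(ii) For $k\le n$ we have $k\epsilon\le\beta^{-k}-1\le ku/n$, and also $u\le n\epsilon/(1-n\epsilon)$. Hence
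$$\frac{n+1}2-\frac18\le\frac{\sigma}{\epsilon u}\le\frac{n+1}2 .$$
So $m_0=\lfloor\sigma/(\epsilon u)\rfloor$ equals $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$, and $\binom n{m_0}\ge B/2$.

Choose one of $y_2,\dots,y_N$ to be basic, with value $\sigma/\epsilon-m_0u\in[0,u)$. Set $m_0$ of the others to $u$ and the rest to $0$. There are at least $(N-1)B/2$ ways to do this. Since (3.3) holds, the demands left for the thin arcs in (3.5) sum to zero.

Next choose a spanning tree of $K_N$ that avoids all edges $\{j,\pi(j)\}$. The excluded edges form a graph of maximum degree at most $2$, whose Laplacian eigenvalues are at most $4$. By (T1), the number of choices is at least
$$(N-4)^{N-1}/N\ge\delta_1N^{N-2}\tag{3.6}$$
for an absolute constant $\delta_1>0$.

Both directions of each tree edge are thin arcs. Orient each edge along the unique tree flow that meets the remaining demands, using a fixed rule when the flow is zero. The tree columns span the vectors with sum zero, while the basic lossy column has sum $-\epsilon$. We obtain a feasible basis of $W(\epsilon)^\pi$, and hence of $W(\epsilon)$ by Lemma 3.2. Different choices give different bases, and these form $\mathcal F_\pi$. □

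## 4. The LP-Relaxation with Randomized Optimal Policies

We come now to the main result. A deterministic solution of (LP2) is supported on a tour, so part (i) contains Theorem 4.1 of [5].

**Theorem 4.1** *Let $\epsilon\in(0,1)$.*

*(i) Let $\mathbf x^*$ be optimal for (LP2), and let $\pi$ be a cycle cover in its support. Then $c(\pi)\le c(\pi')+\epsilon R$ for every cycle cover $\pi'$. In particular, if the costs are integers and $\epsilon R<1$, then $\pi$ is a minimum-cost cover, and every tour in the support of $\mathbf x^*$ is an optimal tour.*

*(ii) Let $\mathbf x^*$ be optimal for (LP2′). Then, for arbitrary real costs and with no further condition on $\epsilon$, every cover in its support has minimum cost, and every tour in its support is an optimal tour.*

*(iii) Parts (i) and (ii) remain true if arbitrary constraints on the state frequencies are added. In particular, they hold over $W(\epsilon)$.*

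*(iv) For all integers $N\ge3$ and $R\ge2$, and every $\epsilon\in[1/R,1)$, there are integer costs with this value of $R$ for which (LP2) has a deterministic optimal solution that is a suboptimal tour.*

**Proof:** For a cover $\pi$, let $\mathbf v^\pi$ have entry $\beta$ at $(1,\pi(1))$, entry $1$ at $(i,\pi(i))$ for $i>1$, and zeros elsewhere. The row sums of $\mathbf v^\pi$ do not depend on $\pi$. Neither does the right side of (C1) at $\mathbf v^\pi$, which equals $\beta$ for each $j>1$.

Consequently $\mathbf x^*+s(\mathbf v^{\pi'}-\mathbf v^\pi)$ satisfies (C1)–(C2) and has the same state frequencies as $\mathbf x^*$. It is nonnegative for small $s>0$, because $\pi$ lies in the support of $\mathbf x^*$. By Lemma 3.1 it is feasible, even under the added constraints of (iii). Optimality in (LP2) now gives
$$c(\pi)-\epsilon c_{1\pi(1)}\le c(\pi')-\epsilon c_{1\pi'(1)},$$
and optimality in (LP2′) gives $c(\pi)\le c(\pi')$. This proves (i)–(iii).

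For (iv), start with the costs
$$c_{13}=-R,\qquad c_{i3}=1-R\quad(i\ne1,3),\qquad c_{3a}=R\quad(a\neq3),$$
all other costs being zero. The tour $f=(1,2,\dots,N,1)$ costs $1$, and the tour $f'=(1,3,\dots,N,2,1)$ costs $0$.

Add a large integer to the cost of every arc $(i,a)\notin f\cup f'$ with $i>1$. This does not change $R$. Since $G(\epsilon)$ has finitely many extreme points, the optimum is then attained on the face where the penalized variables vanish. On that face, (C1) reduces the objective to $(1-\epsilon R)x_{23}$.

On the same face we have $x_1\ge1/d$, $x_2\ge x_{23}$, $x_3\ge\beta x_{23}$, and $x_{i+1}\ge\beta x_i$ for $3\le i<N$. By (C2),
$$1\ge 1/d+(d-1)x_{23},$$
so $x_{23}\le1/d=x_{23}(f)$. As $1-\epsilon R\le0$, the point $\mathbf x(f)$ is optimal for (LP2). □

**Remark 4.1** The determinism hypothesis holds at very few extreme points. Let $D$ be complete and $\epsilon\le1/(4N^2)$. The matrix $L$ of $\mathcal N_\pi$ in (T1) is $NI-J$ plus the difference of a permutation matrix and its transpose, where $J$ is the all-ones matrix. Its eigenvalues on the vectors with sum zero have real part $N$, so $t(\pi)\ge N^{N-2}$. By Proposition 3.1, each cover accounts for at least $N^{N-3}$ extreme points. At most one of them is deterministic, so the deterministic proportion is at most $N^{3-N}$.

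The support hypothesis of Theorem 4.1 holds far more often, in sparse graphs as well as dense ones.

**Theorem 4.2** *Let $\epsilon\le1/(4N^2)$, $0<p\le1$ and $D=\bar D_{N,p}$. The expected proportion of extreme points of $G(\epsilon)$ that are quasi-Hamiltonian is at least $N^{-7}$.*

**Proof:** Let $D$ have $M$ cycle covers, of which $H\ge1$ are tours. Put
$$\rho(\pi)=t(\pi)\Big/\prod_{j\ne\pi(1)}\deg(j).$$
This is the probability of obtaining an arborescence when each node of $\mathcal N_\pi$ other than the root picks an entering arc uniformly and independently. With $\Pi=\prod_{j\in E}\deg(j)$, we have $\rho(\pi)\Pi/N\le t(\pi)\le\Pi$.

Let $\bar\rho\in[0,1]$ be the average of $\rho$ over the tours of $D$. Since $\Pi$ does not depend on $\pi$, Lemma 3.2 and Proposition 3.1 show that the proportion in question is at least
$$\frac{\bar\rho H}{2N^4M}.\tag{4.1}$$

We use the standard fact that planting is size-biasing. Let $h$ be the planted tour, and let $\mathbb P_0$ and $\mathbb E_0$ refer to the random digraph without planting. Each pair $(D,h)$ with $h\subseteq D$ has probability $\mathbb P_0(D)/((N-1)!\,p^N)$. So, given $D$, the tour $h$ is uniform among the tours of $D$, and $\mathbb E\bar\rho=\mathbb E\rho(h)$. Also, since there are at most $N!/2$ derangements,
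$$\mathbb E\frac MH\le\frac{\mathbb E_0M}{(N-1)!\,p^N}\le\frac N2 .\tag{4.2}$$

We next show that $\mathbb E\rho(h)\ge1/N$. Relabel the cities so that $h(j)=j+1$ modulo $N$, and average over both $D$ and the picks. Different nodes still pick independently, because they use disjoint sets of arcs of $D$. Node $j$ picks the lossy arc from $j-1$ with probability $\alpha=\mathbb E[1/\deg(j)]$. For each node other than $j$ and $j+1$, it picks a thin arc from that node with probability $\eta=(1-\alpha)/n$.

These weights are circulant, so (T1) gives
$$\mathbb E\rho(h)=\frac1N\prod_{\omega^N=1,\ \omega\ne1}\bigl|1-\alpha\bar\omega+\eta(1+\omega)\bigr| .$$
For $\omega=e^{\mathrm i\phi}$ we have
$$\mathrm{Re}\,[(1+\omega)(1-\alpha\omega)]=(1+\cos\phi)(1+\alpha-2\alpha\cos\phi)\ge0 .$$
Each factor is therefore at least $|1-\alpha\bar\omega|$. The product of these lower bounds is $1+\alpha+\dots+\alpha^{N-1}\ge1$, as required.

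Finally, the Cauchy–Schwarz inequality and (4.2) give
$$N^{-2}\le(\mathbb E\bar\rho)^2\le\mathbb E\frac{\bar\rho H}M\cdot\mathbb E\frac{\bar\rho M}H\le\frac N2\,\mathbb E\frac{\bar\rho H}M .$$
Together with (4.1), this proves the theorem. □

**Remark 4.2** By the proof of Proposition 3.1, each extreme point has at least $2N-2$ positive variables in (3.2). It therefore belongs to between $1$ and $N^4$ feasible bases. Theorem 4.2 thus holds for feasible bases too, with $N^{-11}$ in place of $N^{-7}$.

For the wedge polytope we use a second moment argument. Inequalities (4.3) and (4.6) below say that certain random arc sets are "spread", in the sense of [7].

**Theorem 4.3** *There are absolute constants $\delta,C>0$ with the following property. Let $N\ge5$, $\epsilon\le1/(4N^2)$, $0<p\le1$ and $D=\bar D_{N,p}$. Then the expected proportion of feasible bases of $W(\epsilon)$ that are quasi-Hamiltonian is at least*
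$$\delta e^{-68/p}/N .$$
*For the complete digraph, the proportion is also at most $C/N$.*

**Proof:** Below, $C_1,C_2$ are absolute constants. For a feasible basis of the complete digraph, let $A$ be the set of arcs $(i,a)$ for which $z_{ia}$ is basic. It is a feasible basis for $D$ exactly when $A\subseteq D$. Let $T$ count the feasible bases for $D$.

Let $\mathcal F$ be the union of the families $\mathcal F_\pi$ over all tours $\pi$ of the complete digraph. Let $Q$ count the members of $\mathcal F$ with $A\subseteq D$. These are quasi-Hamiltonian, so it suffices to bound $\mathbb E[Q/T]$, where we read $0/0$ as $0$. Each member of $\mathcal F$ has $|A|=2N-1$, and hence
$$\mathbb EQ\ge\mu:=|\mathcal F|\,p^{2N-1}\ge\delta_0(N-1)!\,BN^{N-1}p^{2N}.$$

A uniform tour $h$ contains a given set $F$ of $s$ arcs with probability at most $(N-1-s)!/(N-1)!$ if $s<N$, and at most $1/(N-1)!$ if $s=N$. Using $m!\ge(m/e)^m$, we get
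$$\mathbb P(F\subseteq h)\le(6/N)^{|F|}.\tag{4.3}$$
For any arc set $A$ it follows that
$$\mathbb P(A\subseteq D)=p^{|A|}\,\mathbb E\,p^{-|A\cap h|}\le p^{|A|}\sum_{F\subseteq A}\Bigl(\frac6{Np}\Bigr)^{|F|}\le p^{|A|}e^{6|A|/(Np)} .\tag{4.4}$$
A basis with $k$ basic $y$-variables has $|A|=2N-k$. So Proposition 3.2(i) yields
$$\mathbb ET\le 8\,N!\,BN^{N-1}e^{12/p}\sum_k\frac{16^k}{k!}\,p^{2N-k}\le C_1Ne^{28/p}\mu .\tag{4.5}$$

Now choose a member of $\mathcal F$ uniformly, and let $A'$ be its arc set. Its tour is uniform. Given the tour, its tree is uniform among those counted in (3.6). By (T3), any $s$ prescribed thin arcs then occur with conditional probability at most $C_2(2/N)^s$. Splitting $F$ in all possible ways into tour arcs and thin arcs, and using (4.3), we obtain
$$\mathbb P(F\subseteq A')\le C_2(8/N)^{|F|}.\tag{4.6}$$

As in (4.4), this gives $\mathbb E\,p^{-|A\cap A'|}\le C_2e^{16/p}$ for each fixed $A$ with $|A|\le2N$. Apply (4.4) to $A\cup A'$ and sum over all pairs of members of $\mathcal F$. The result is
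$$\mathbb EQ^2\le C_2e^{40/p}\mu^2 .\tag{4.7}$$
By Hölder's inequality,
$$\mu^3\le(\mathbb EQ)^3\le\mathbb E[Q/T]\cdot\mathbb ET\cdot\mathbb EQ^2 .$$
The lower bound now follows from (4.5) and (4.7).

For the complete digraph, Proposition 3.2 shows that each cover has between $\delta_0BN^{N-1}$ and $8e^{16}BN^{N-1}$ feasible bases. Tours form a proportion at most $3/N$ of all covers, which gives the upper bound. □

**Remark 4.3** Conjecture 1 of [3] asks for an expected proportion of at least $\delta/N^k$ whenever $\epsilon<e^{-cN}$. Theorem 4.3 supplies this for all $p\ge1/\ln N$, with $k=69$, and on the larger range $\epsilon\le1/(4N^2)$. For fixed $p$ one may take $k=1$, with $\delta$ depending on $p$.

The wording in [3] also includes the phrase "with high probability". Our bounds concern the expectation over $D$, and for $p<1$ we do not prove concentration.

## 5. Practical Considerations

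Lemma 3.2 and Theorem 4.1(ii) justify the following procedure for arbitrary real costs.

**Step 1:** Set $\epsilon=1/(4N^2)$ and find an optimal extreme point $\mathbf x^*$ of (LP2′).

**Step 2:** For each $i$, let $\pi(i)$ be the action $a$ with the largest $x^*_{ia}$. Then $\pi$ is a minimum-cost cycle cover.

**Step 3:** If $\pi$ has one cycle, it is an optimal tour. Otherwise $c(\pi)$ is a lower bound on the cost of every tour.

**Remarks:**

1. The procedure returns a tour whenever all minimum-cost covers are tours. If no minimum-cost cover is a tour, then no optimal solution of (LP2′) has a tour in its support. By Theorem 4.1(iii), this is so for every $\epsilon$ and whatever constraints are added on the state frequencies. Up to ties, the instances solved are thus exactly those solved by the assignment relaxation. We claim no advantage over the subtour relaxation of [1].

2. Theorems 4.2 and 4.3 count extreme points and bases, and are not statements about random costs. They address the first of the two conditions that [3] identifies for finding tours by a random walk, namely that good bases be plentiful. We have not treated the second, that the walk mix rapidly.
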